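# Water-Filling for Distributionally Robust Probabilistic Prediction: Exact Optimality and Radius-Free Optimality Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust probabilistic prediction (DRPP) seeks the predictor with the best worst-case log score when both the dynamics and the noise moments are uncertain. The existing bound on the optimality gap requires a bounded model error and diverges with its radius. We analyze a Gaussian predictor, WF-DRPP, whose covariance follows a two-parameter water-filling rule, and compare it with all predictors, Gaussian or not. Let $d$ be the state dimension and $T$ the horizon. For state-independent radii, WF-DRPP is globally optimal on an explicit parameter region, and it always comes within $O(\log d)$ per step of the optimum. For linear nominal models with operator-norm uncertainty, where the radius is unbounded, the total gap is at most $(d+1)\log T!+4dT$. These bounds are independent of the radius, the noise covariance and the system matrices, and both have the best possible order for this predictor. The second extends to polynomial models. We also determine exactly when a Gaussian is optimal in the scalar one-step problem, which corrects an earlier reduction.

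## I. Introduction

### A. Background

A probabilistic predictor announces a density for the next state of a stochastic dynamical system (SDS) and is scored once that state is observed. Xu and He [1] introduced DRPP for the case where the model is known only approximately. The true state evolution lies within a given radius of the nominal one, and the noise obeys conic moment constraints. The predictor maximizes its worst-case expected cumulative log score.

They proposed two suboptimal predictors, Noise-DRPP and Eig-DRPP, and regarded the global optimum as intractable. Their final guarantee [1, Thm. 6] bounds the optimality gap of Eig-DRPP.

### B. Motivation

That guarantee uses a system with no model error as its benchmark. It therefore charges the predictor for the whole cost of model error, including the part that no predictor can avoid. Suppose the squared radius is at most $\Gamma_0$, and let $s_i^2$ be the eigenvalues of the largest admissible noise second moment. Each step then contributes at least

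$$\frac12\sum_{i=1}^d\log\Big(1+\frac{\Gamma_0}{d s_i^2}\Big)\tag{1}$$

to the bound (see Section VIII). This is positive for every $\Gamma_0>0$ and grows like $\frac d2\log\Gamma_0$. Under operator-norm uncertainty it is infinite. A better bound must identify the unavoidable cost.

### C. Contributions

- We find the best one-step Gaussian predictor from a single convex program (Theorem 1).
- We solve DRPP exactly on an explicit region with nonzero, state-independent model error, in every dimension (Theorem 2).
- For every state-independent radius, we bound the gap per step by $\frac34\log d+4.3$. For each fixed ratio $\gamma_1/\gamma_2<1$ of the two moment parameters, the worst-case gap is $\frac12\log d+O(1)$ (Theorems 3 and 5).
- We give a radius-free bound for polynomial models with unbounded, state-dependent radius. In the linear case it is tight within a factor $2+o(1)$ as $T\to\infty$ (Theorems 4 and 5).

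Two statements of [1] also need correction: the reduction to Gaussian predictors and the lower bound in its Theorem 6. Our proofs use neither.

### D. Organization

Sections II–IV cover earlier work, tools and the model. Section V constructs the predictor. Section VI bounds the optimal value from above, which yields the gap estimates, and Section VII bounds it from below to show their tightness. Section VIII gives examples. The longer proofs are in the appendices.

## II. Related Work

*a) Robust probabilistic prediction.* The closest work is [1], from which we take the problem. Its ambiguity set extends that of Delage and Ye [2]. Predictors based on moment information alone were studied in [3]. At radius zero, our predictor is the Noise-DRPP of [1].

*b) Maximum entropy.* The link between minimax log loss and maximum entropy is due to Topsøe [4] and Grünwald and Dawid [5]. We use only its elementary direction: a mixture of admissible laws with high entropy is hard to predict. Our task is to construct such mixtures for a nonconvex, state-dependent ambiguity set.

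*c) Amplitude-constrained channels.* Water-filling is classical for Gaussian channels [6]. With a fixed Gaussian noise, maximizing entropy over bounded shifts is the peak-constrained capacity problem studied in [7]–[9]. The comparison between a ball and a Gaussian that underlies (2) is familiar in that literature. In DRPP the noise law may also depend on the shift, and each step changes the radii of later steps.

## III. Preliminaries

Logarithms are natural. We write $\mathbb B$ for the Euclidean unit ball, $\|a\|_A^2=a^\top Aa$, $\odot$ for the coordinatewise product, and $h$ for differential entropy. By Stirling's formula,

$$c_d:=\frac d2\log\frac{2\pi e}{d}-\log\operatorname{vol}\mathbb B\in\Big(\tfrac12\log(\pi d),\ \tfrac12\log(\pi d)+\tfrac1{6d}\Big).\tag{2}$$

In particular $c_d\le 3d/4$. We use three standard facts.

- **(F1)** Conditioning does not increase entropy, and $h(X\mid Y)\le\frac12\sum_i\log\big(2\pi e\,\mathbb E(X_i-\hat X_i(Y))^2\big)$ for any estimators $\hat X_i$ [6].
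- **(F2)** Marginals of log-concave functions are log-concave [10].
- **(F3)** For random elements $X,Y$ of standard Borel spaces, there is a Borel map $\Psi$ such that $(X,\Psi(X,\omega))$ has the law of $(X,Y)$, where $\omega$ is uniform on $[0,1]$ and independent of $X$ [11].

## IV. Problem Formulation

### A. System and Predictor Model

The system is $x_{k+1}=f_k(x_k,\pi_k(x_k))+w_k$ in $\mathbb R^d$, for $0\le k<T$. The initial state and the feedback policy $\pi$ are fixed. The nominal data are $\bar f_k$, $\bar\mu_k$ and $\bar\Sigma_k\succ0$. The uncertainty parameters are a function $\gamma_0\ge0$ and scalars $\gamma_1\ge0$, $\gamma_2>0$, $\gamma_3\in[0,\gamma_2]$. All maps are Borel. Put

$$m_k(x)=\bar f_k(x,\pi_k(x))+\bar\mu_k,\qquad r_k(x)=\sqrt{\gamma_0(x,\pi_k(x))},$$

$$S_k=\gamma_2\bar\Sigma_k,\qquad \kappa=\min\{1,\sqrt{\gamma_1/\gamma_2}\}.$$

With $b_k=f_k-\bar f_k$ and $\xi_k=w_k-\bar\mu_k$, the dynamics become

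$$x_{k+1}=m_k(x_k)+b_k+\xi_k.\tag{3}$$

A predictor $\mathscr F$ is a sequence of jointly Borel conditional densities $\hat p_k(\cdot\mid x)$. As in [1], each density is positive and continuous, and its logarithm has at most quadratic growth.

### B. Ambiguity Set

**Definition 1.** A pair $(b,\operatorname{Law}\xi)$ is *admissible* at $(k,x)$ if

$$\|b\|\le r_k(x),\qquad \|\mathbb E\xi\|_{S_k^{-1}}\le\kappa,\qquad \gamma_3\bar\Sigma_k\preceq\mathbb E\xi\xi^\top\preceq S_k.\tag{4}$$

These are the constraints of [1]. Capping $\kappa$ at one changes nothing, because $\mathbb E\xi\,\mathbb E\xi^\top\preceq S_k$. A system $\mathscr P$ is a Borel choice of an admissible pair for every $(k,x)$, as in the Bellman equation of [1].

### C. Problem in Interest

Define

$$V^{\mathscr F}=\inf_{\mathscr P}\sum_{k=0}^{T-1}\mathbb E_{\mathscr P}\log\hat p_k(x_{k+1}\mid x_k),\qquad V^*=\sup_{\mathscr F}V^{\mathscr F}.$$

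An undefined score counts as $-\infty$, and *loss* means negative score. We want an explicit predictor whose gap $V^*-V^{\mathscr F}$ is small.

## V. Main Methodology

### A. Entropy Bound

The first lemma allows the adversary to use hidden randomness and memory.

**Lemma 1.** Let a process satisfy (3). Suppose that for each $k$ there are $\sigma$-fields $\mathcal H_k$ and $\mathcal G_k$, both making $x_k$ measurable, such that:

i) $b_k$ is $\mathcal H_k$-measurable and $(b_k,\operatorname{Law}(\xi_k\mid\mathcal H_k))$ is almost surely admissible at $(k,x_k)$;

ii) given $\mathcal G_k$, the state $x_{k+1}$ has a density $q_k$ with $\mathbb E\log^+\sup q_k<\infty$.

Then $V^*\le-\sum_k\mathbb E\,h(q_k)$.

*Proof.* We follow the classical reduction to Markov strategies [12]. By (F3), represent the pair in i), jointly with $x_k$, as $\Psi_k(x_k,\omega_k)$. On the Borel null set where $\Psi_k$ is inadmissible, redefine it as $(0,\mathcal N(0,S_k))$. Each fixed $\omega\in[0,1]^T$ then defines a system $\mathscr P^\omega$. By induction on $k$, averaging over uniform $\omega$ reproduces the law of $(x_k,x_{k+1})$.

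For any predictor, $\log\hat p_k\le\log q_k+\hat p_k/q_k-1$. Under the given process, $\log\hat p_k$ therefore has an integrable positive part and mean at most $-\mathbb Eh(q_k)$. By Fubini's theorem, the average score of the systems $\mathscr P^\omega$ is at most $-\sum_k\mathbb Eh(q_k)$, and so is the worst-case score. ∎

Call a mixture of laws of $b+\xi$, over pairs admissible with radius $r$, an *$r$-mixture*. Suppose $r_k(x)\ge\underline r_k$ for all $x$, and let $q_k$ be a bounded density of an $\underline r_k$-mixture. Drawing the steps independently in Lemma 1 gives

$$V^*\le-\sum_k h(q_k).\tag{5}$$

### B. One-step Gaussian DRPP

Fix a step and drop its index. Write $y=b+\xi$, and choose orthonormal coordinates with $S=\operatorname{diag}(s_i^2)$. Define

$$H(r)=\max_{\|a\|_{S^{-1}}\le\kappa,\ \|b\|\le r,\ a,b\ge0}\ \frac12\sum_{i=1}^d\log\big(2\pi e\,(s_i^2+2a_ib_i+b_i^2)\big).\tag{6}$$

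In the variables $(a_i^2,b_i^2)$, the objective is concave and the constraints are linear. Let $(\alpha,\beta)$ be a maximizer, with $\alpha=0$ if $r=0$. Put

$$\lambda_i=s_i^2+2\alpha_i\beta_i+\beta_i^2,\qquad\Lambda(r)=\operatorname{diag}(\lambda_i).$$

**Theorem 1 (Best Gaussian predictor).**

i) Among all Gaussian densities, $\mathcal N(0,\Lambda(r))$ uniquely minimizes the worst-case loss for $y$. Its worst-case loss is $H(r)$.

ii) For $r>0$, there are scalars $\theta>0$ and $\tau\ge0$ such that

$$\lambda_i=\max\Big\{s_i^2,\ \frac{1+\sqrt{1+4\theta\tau s_i^2}}{2\theta}\Big\}.$$

*Proof.* See Appendix A. ∎

Thus the eigenvector restriction imposed in [1] costs nothing among Gaussians.

### C. WF-DRPP

At step $k$, WF-DRPP solves (6) for $S_k$ and $r_k(x_k)$. It then announces

$$\mathcal N\big(m_k(x_k),\ \Lambda_k(r_k(x_k))\big),$$

with the covariance expressed in the eigenbasis of $S_k$. Uniqueness makes $\Lambda_k(r)$ continuous in $r$, so this is a valid predictor. We denote its value by $V^{\rm WF}$ and its optimality gap by $\Delta=V^*-V^{\rm WF}$.

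## VI. Value Function Upper Bound

### A. Exact Optimality

Let $\delta_i=\sqrt{2\lambda_i/\pi}-\alpha_i-\beta_i$ and $\chi_i=\alpha_i/\delta_i$. Consider the condition

$$\delta_i>0\ \text{ for all }i,\qquad\min\Big\{2\sum_i\chi_i^2,\ \sum_{i<j}\chi_i\chi_j\Big\}\le1.\tag{7}$$

**Theorem 2 (Global optimum).** Suppose the radii $r_k$ do not depend on the state and (7) holds at every step. Then

$$V^*=V^{\rm WF}=-\sum_kH_k(r_k).$$

*Proof.* See Appendix B. ∎

**Remark 1.** In every dimension, (7) holds if $(1+\sqrt2)\kappa+r/\min_is_i<\sqrt{2/\pi}$, since then $\delta_i>\sqrt2\kappa s_i$. Much larger radii are possible. For $\gamma_1=0$ and $S=s^2I$, condition (7) reads $r^2<\frac{2}{\pi-2}\,ds^2$, so the squared model error may exceed the total noise variance.

### B. Bounded Radius

Define

$$g=\frac12\log(d+2)+\frac12\log\min\Big\{\frac1{1-\kappa^2},\ 3+\frac{\sqrt d}2\Big\}+3.1\ \le\ \frac34\log d+4.3 .$$

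**Theorem 3 (Logarithmic gap).** Let the nominal dynamics be arbitrary, and let $0\le\underline r_k\le r_k(x)\le\overline r_k<\infty$ for all $x$. Then

$$-\sum_kH_k(\overline r_k)\le V^{\rm WF}\le V^*\le-\sum_k\max\{H_k(0),\ H_k(\underline r_k)-g\}.$$

In particular, $\Delta\le Tg$ whenever the radii do not depend on the state.

*Proof.* See Appendix C. ∎

Keeping only $H_k(0)$ on the right recovers [1, Thm. 4]. Rescaling $b$ in (6) gives $H(cr)\le H(r)+d\log c$ for $c\ge1$. For $\underline r_k>0$ it follows that

$$\Delta\le Tg+d\sum_k\log(\overline r_k/\underline r_k).$$

This depends on the relative variation of the radius and not on its size.

### C. Unbounded, State-dependent Radius

The adversary can now steer the state toward regions of large uncertainty. WF-DRPP does not anticipate this, yet its gap stays bounded.

**Theorem 4 (Radius-free multistep gap).** Suppose $r_k(x)=\|P_k(x)\|$, where $m_k$ and $P_k$ are polynomial maps of degree at most $D$, with $D\ge1$. For all coefficients, initial states and moment parameters,

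$$\Delta\le(d+1)\Big[\log T!+\binom T2\log D\Big]+4dT.$$

*Proof.* See Appendix D. ∎

The case $D=1$ covers time-varying linear nominal systems under affine feedback with $\gamma_0(z)=\epsilon^2\|z\|^2$, where $z$ is the state-control pair. No stability assumption is needed.

## VII. Value Function Lower Bound

Non-Gaussian predictors show that the gaps above do occur.

**Theorem 5 (Tightness).**

i) Let $d=T=1$, $S=s^2$ and $r>0$. A Gaussian predictor is globally optimal if and only if

$$(\kappa s+r)^2\le\tfrac2\pi\,(s^2+2\kappa sr+r^2).$$

ii) If $r_k\equiv r\to\infty$ with all other data fixed, then $\Delta\to Tc_d>\frac T2\log(\pi d)$.

iii) Let $m_k=0$, $S_k=I$, $r_k(x)=|x^{(1)}|$ and $x_0=(R,0,\dots,0)$, where $x^{(1)}$ is the first coordinate. For all sufficiently large $R$,

$$\Delta\ge\frac{d+1}2\log T!.$$

*Proof.* See Appendix E. ∎

**Remark 2.** Parts i) and ii) show that the Gaussian reduction based on [1, Thm. 2] fails in general. Its derivation invokes strong duality for the inner problem, but that problem is not jointly convex in the shift and the law of the next state. The results of [1] for radius zero are unaffected. Theorem 2 gives a region where the reduction is valid, and Theorem 3 bounds its cost elsewhere.

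## VIII. Examples

For $\gamma_1\le\gamma_2$, the per-step loss bound asserted in [1, Thm. 6] is, in our notation,

$$E(r)=\min_{\hat\lambda>0}\frac12\Big[\sum_i\Big(\log(2\pi\hat\lambda_i)+\frac{s_i^2}{\hat\lambda_i}\Big)+\max_j\frac{2\kappa rs_j+r^2}{\hat\lambda_j}\Big],\qquad r^2=\Gamma_0 .$$

The corresponding gap bound is $E(r)-H(0)$. The maximum is at least $\frac{r^2}d\sum_i\hat\lambda_i^{-1}$, which gives (1).

*a) Isotropic noise.* Take $S_k=I$, $\gamma_1=0$ and $\gamma_0\equiv d$. The earlier gap bound is $\frac{dT}2\log2$. Theorem 2 gives $\Delta=0$.

*b) A correction to the earlier lower bound.* Take $d=2$, $T=1$, $S=\operatorname{diag}(1,2)$ and $r^2=2$. At $\kappa=0$ the unique maximizer has $(\beta_1^2,\beta_2^2)=(3/2,1/2)$ and $\lambda_1=\lambda_2=5/2$. Since $3/2<5/\pi$, condition (7) holds strictly. By continuity, it still holds for small $\kappa>0$, with both $\beta_i>0$. Hence $V^*=-H(r)$.

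For such $\kappa$ we have $s_1/\lambda_1\ne s_2/\lambda_2$. Otherwise (9) in Appendix A would force $\lambda_1=\lambda_2$, and then $s_1=s_2$. The function $\psi$ of that appendix is therefore strictly concave on the segment $t_1+t_2=r^2$, and its maximum is interior. The formula for $E(r)$ evaluates $\psi$ only at the endpoints. Taking $\hat\lambda=\lambda$ gives $E(r)<H(r)$, so the asserted bound $V^*\ge-E(r)$ fails. Theorem 3 supplies a valid replacement.

## IX. Conclusion

WF-DRPP solves DRPP exactly on an explicit region. Its worst-case gap has order $\log(d+1)$ per step for state-independent radii, and order $dT\log T$ in total for linear models with operator-norm uncertainty.

Three questions remain open. We have not identified the optimal density in general. The leading constants are undetermined in Theorem 4, and in Theorem 3 when $\gamma_1\ge\gamma_2$. Finally, a truncated radius such as $\min\{\|x\|,R\}$ falls outside Theorem 4, and for it Theorem 3 only repairs the earlier bound.

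## References

[1] T. Xu and J. He, "Distributionally robust probabilistic prediction for stochastic dynamical systems," arXiv:2412.08858.

[2] E. Delage and Y. Ye, "Distributionally robust optimization under moment uncertainty with application to data-driven problems," *Oper. Res.*, vol. 58, 2010.

[3] T. Xu and J. He, "Robust probabilistic prediction for stochastic dynamical systems," arXiv:2311.07108.

[4] F. Topsøe, "Information-theoretical optimization techniques," *Kybernetika*, vol. 15, 1979.

[5] P. D. Grünwald and A. P. Dawid, "Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory," *Ann. Statist.*, vol. 32, 2004.

[6] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[7] B. Rassouli and B. Clerckx, "On the capacity of vector Gaussian channels with bounded inputs," arXiv:1410.7189.

[8] A. Dytso, M. Goldenbaum, S. Shamai, and H. V. Poor, "Upper and lower bounds on the capacity of amplitude-constrained MIMO channels," arXiv:1708.09517.

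[9] A. Favano, M. Ferrari, M. Magarini, and L. Barletta, "A sphere packing bound for vector Gaussian fading channels under peak amplitude constraints," arXiv:2111.13179.

[10] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[11] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002, Ch. 6.

[12] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Ann. Math. Statist.*, vol. 37, 1966.

[13] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," arXiv:1006.2883.

[14] T. J. Rivlin, "On the maximum modulus of polynomials," *Amer. Math. Monthly*, vol. 67, 1960.

## Appendix A: Proof of Theorem 1

*Step I: a first-order inequality.* Let $(a,b)$ be feasible in (6). For $\epsilon\in[0,1]$, the pair with coordinates

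$$\sqrt{(1-\epsilon)\alpha_i^2+\epsilon a_i^2},\qquad\sqrt{(1-\epsilon)\beta_i^2+\epsilon b_i^2}$$

is feasible. By Cauchy–Schwarz, the product of these two numbers is at least $(1-\epsilon)\alpha_i\beta_i+\epsilon a_ib_i$. Using optimality and letting $\epsilon\downarrow0$ gives

$$\sum_i\frac{2a_ib_i+b_i^2}{\lambda_i}\le\sum_i\frac{2\alpha_i\beta_i+\beta_i^2}{\lambda_i}.\tag{8}$$

Taking absolute values extends (8) to signed $a,b$.

*Step II: part i).* An admissible pair with $a=\mathbb E\xi$ satisfies $\mathbb Ey_i^2\le s_i^2+2a_ib_i+b_i^2$. By (8), $\sum_i\mathbb Ey_i^2/\lambda_i\le d$. So the loss of $\mathcal N(0,\Lambda)$ is at most $H(r)$.

Conversely, for $\varepsilon\in\{\pm1\}^d$ take $b=\varepsilon\odot\beta$, $a=\varepsilon\odot\alpha$ and $\xi\sim\mathcal N(a,S-aa^\top)$. These pairs are admissible. Their uniform mixture has mean zero and covariance $\Lambda$. The loss of a Gaussian $p$ depends only on the first two moments, so its average over these pairs is $H(r)+\mathrm{KL}(\mathcal N(0,\Lambda)\,\|\,p)$. This proves i).

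*Step III: part ii).* Put $t_i=b_i^2$. Maximizing the left side of (8) over $a$ gives

$$\psi(t)=2\kappa\Big(\sum_i\frac{s_i^2t_i}{\lambda_i^2}\Big)^{1/2}+\sum_i\frac{t_i}{\lambda_i}.$$

By (8), the point $t_i=\beta_i^2$ maximizes $\psi$ on $\{t\ge0,\ \sum_i t_i\le r^2\}$. Hence $\|\beta\|=r$ and $\|\alpha\|_{S^{-1}}=\kappa$. Let $\tau=\kappa(\sum_is_i^2\beta_i^2/\lambda_i^2)^{-1/2}$. Equality in Cauchy–Schwarz and the first-order conditions for $\psi$ give, for some $\theta>0$,

$$\alpha_i=\frac{\tau s_i^2\beta_i}{\lambda_i},\qquad\frac1{\lambda_i}+\frac{\tau s_i^2}{\lambda_i^2}\le\theta,\quad\text{with equality if }\beta_i>0.\tag{9}$$

So $\lambda_i$ is at least the positive root of $\theta\lambda^2-\lambda-\tau s_i^2$, with equality if $\beta_i>0$. Also $\lambda_i\ge s_i^2$, with equality if $\beta_i=0$. This proves ii). ∎

## Appendix B: Proof of Theorem 2

Since $h(\mathcal N(0,\Lambda))=H(r)$, Theorem 1 and (5) reduce the claim to showing that $\mathcal N(0,\Lambda)$ is an $r$-mixture.

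*Step I: correlated signs.* Put $e_i=\sqrt{2\lambda_i/\pi}$ and $\mu_i=(\alpha_i+\beta_i)/e_i\in[0,1)$. Let $\mathbb P_0$ be the product law of signs $\sigma_i\in\{\pm1\}$ with means $\mu_i$, and set

$$\phi_i=\frac{\alpha_i}{e_i}\cdot\frac{\sigma_i-\mu_i}{1-\mu_i^2}.$$

Then $\mathbb E_0\phi_i=0$, $\mathbb E_0\sigma_i\phi_i=\alpha_i/e_i$ and $|\phi_i|\le\chi_i$.

If $\sum_{i<j}\chi_i\chi_j\le1$, put $L=1-\sum_{i<j}\phi_i\phi_j\ge0$. Otherwise $2\sum_i\chi_i^2\le1$, and we use a complex Riesz product, a classical device of harmonic analysis:

$$L=\frac34+\frac14\operatorname{Re}\prod_i(1+2\mathrm i\phi_i).$$

The product has modulus at most $\exp(2\sum_i\chi_i^2)\le e<3$, so again $L\ge0$.

In both cases, $L$ equals $1-\sum_{i<j}\phi_i\phi_j$ plus multiples of products of at least four distinct $\phi_i$. By independence, $L\,d\mathbb P_0$ is a probability law under which

$$\mathbb E\sigma_i=\mu_i,\qquad\operatorname{Cov}(\sigma_i,\sigma_j)=-\frac{\alpha_i\alpha_j}{e_ie_j}\quad(i\ne j).$$

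*Step II: the decomposition.* Draw $\sigma$ from this law and, independently, $Y\sim\mathcal N(0,\Lambda)$. Put $X_i=\sigma_i|Y_i|$. Since $\mathbb E|Y_i|=e_i$ and $\mathbb EX_i^2=\lambda_i$,

$$\mathbb EX=\alpha+\beta,\qquad\operatorname{Cov}X=S-\alpha\alpha^\top.$$

For a sign vector $\varepsilon$, take $b=\varepsilon\odot\beta$ and $\xi=\varepsilon\odot(X-\beta)$. Then $\mathbb E\xi=\varepsilon\odot\alpha$ and $\mathbb E\xi\xi^\top=S$, so the pair is admissible. For an independent uniform $\varepsilon$, the sum $b+\xi=\varepsilon\odot X$ has law $\mathcal N(0,\Lambda)$. ∎

## Appendix C: Proof of Theorem 3

The lower bound follows from Theorem 1 and the monotonicity of $H$. The law $\mathcal N(0,S)$ is always admissible and has entropy $H(0)$. By (5), it remains to construct, for $r>0$, an $r$-mixture with bounded density and entropy at least $H(r)-g$.

*Step I: weights.* Put

$$v_i=\frac{\alpha_i\beta_i}{\lambda_i},\quad w_i=\frac{\beta_i(\alpha_i+\beta_i)}{\lambda_i},\quad\rho_i=\frac{s_i^2}{\lambda_i},\quad\eta=\sum_iv_i,\quad W=\sum_iw_i .$$

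Then $v_i+w_i+\rho_i=1$. By (9), $w_i=\theta\beta_i^2$ and $\alpha_i^2/s_i^2=\tau v_i$. Therefore

$$W\beta_i^2=r^2w_i,\qquad\eta\,\alpha_i^2/s_i^2=\kappa^2v_i.\tag{10}$$

Since $\lambda_i\ge2s_i\beta_i$, we have $v_i\le\alpha_i/(2s_i)$. Hence $\sum_iv_i^2\le1/4$ and $\eta\le\sqrt d/2$.

*Step II: a latent vector that meets both constraints.* Let $Q_w(u)=\sum_iw_iu_i^2$, $Q_v(u)=\sum_iv_iu_i^2$, and

$$Z(z_1,z_2)=\int\mathbf 1\{Q_w(u)\le z_1,\ Q_v(u)\le z_2\}\,e^{-\frac12\sum_i\rho_iu_i^2}\,du.$$

Let $N$ be standard Gaussian and let $E_1,E_2$ be exponential with mean 2, all independent. The vector $Y=(Q_w(N)+E_1,\ Q_v(N)+E_2)$ has density

$$f(z)=\tfrac14(2\pi)^{-d/2}e^{-(z_1+z_2)/2}Z(z),$$

which is log-concave by (F2). Its mean is $(W+2,\eta+2)$, and its coordinate variances are at most $2d+4$ and $9/2$. Jensen's inequality and (F1) give a standard comparison of density and entropy (cf. [13]):

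$$\log f(\mathbb EY)\ge-h(Y)\ge-\log\big(6\pi e\sqrt{d+2}\big).$$

Let $G$ have density proportional to the integrand of $Z(W+2,\eta+2)$, and put $t_i=\mathbb EG_i^2\in(0,\infty)$. Then $h(G)=\log Z(W+2,\eta+2)+\frac12\sum_i\rho_it_i$. Using $W+\eta+\sum_i\rho_i=d$, we obtain

$$h(G)\ge\frac d2\log(2\pi e)+\frac12\sum_i\rho_i(t_i-1)+2-\log\Big(\frac{3\pi e}2\sqrt{d+2}\Big).\tag{11}$$

*Step III: the mixture.* Put $\beta'=\sqrt{W/(W+2)}\,\beta$ and $\alpha'=\sqrt{\eta/(\eta+3)}\,\alpha$. Given $G$, take

$$b=\beta'\odot G,\qquad a=\alpha'\odot G,\qquad\xi\sim\mathcal N(a,S-aa^\top).$$

By (10), $\|b\|\le r$ and $\|a\|_{S^{-1}}^2\le q:=\kappa^2\frac{\eta+2}{\eta+3}<1$. Thus $y=b+\xi$ is an $r$-mixture with bounded density, and

$$h(y\mid G)\ge\frac12\sum_i\log(2\pi es_i^2)+\frac12\log(1-q).$$

Let $\nu_i=2\alpha_i'\beta_i'+\beta_i'^2$. Then $\mathbb Ey_i^2=s_i^2+t_i\nu_i$ and $\mathbb EG_iy_i=t_i(\alpha_i'+\beta_i')$. The best linear estimate of $G_i$ from $y_i$ has mean squared error

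$$t_i\,\frac{s_i^2-t_i\alpha_i'^2}{s_i^2+t_i\nu_i}\le\frac{s_i^2}{s_i^2/t_i+\nu_i}.$$

Applying (F1) to the last term of $h(y)=h(G)+h(y\mid G)-h(G\mid y)$ gives

$$h(y)\ge h(G)+\frac12\log(1-q)+\frac12\sum_i\log(s_i^2/t_i+\nu_i).\tag{12}$$

*Step IV: cancellation.* Concavity of the logarithm, with weights $\rho_i$, $2v_i$ and $w_i-v_i$, yields

$$\log\frac{s_i^2/t_i+\nu_i}{\lambda_i}\ge-\rho_i\log t_i-w_i\log\Big(1+\frac2W\Big)-v_i\log\Big(1+\frac3\eta\Big).$$

The last term is omitted if $\eta=0$. Summed over $i$, the right side is at least $-\sum_i\rho_i(t_i-1)-5$. The unknown $t_i$ now cancel between (11) and (12), leaving

$$h(y)\ge H(r)-\frac12\log(d+2)+\frac12\log(1-q)-\log\frac{3\pi e}2-\frac12.$$

Finally, $1-q\ge\max\{1-\kappa^2,\ 1/(\eta+3)\}$ and $\log\frac{3\pi e}2+\frac12<3.1$. Hence $h(y)\ge H(r)-g$. ∎

## Appendix D: Proof of Theorem 4

We perturb an arbitrary system so that it produces nearly maximal entropy while keeping almost the same expected log-radii. The next lemma uses the factorwise estimate behind Rivlin's inequality [14].

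**Lemma 2.** Let $0<\delta<1$ and $\varrho=\frac{1-\delta}{1+\delta}$. Let $\varphi$ have the Poisson density $\frac{1-\varrho^2}{2\pi|e^{\mathrm i\varphi}-\varrho|^2}$ on $[-\pi,\pi]$. For every trigonometric polynomial $t$ of degree at most $n$,

$$\mathbb E\log|t(\varphi)|\ge\log|t(0)|-2n\delta.$$

Moreover, $\mathbb E\log|\sin\varphi|\ge\log(2\delta)-2\delta$.

*Proof.* Factor $t$ and reflect roots in the unit circle to write $|t(\varphi)|=C\prod_{j=1}^{2n}|1-\zeta_je^{\mathrm i\varphi}|$ with $|\zeta_j|\le1$. Poisson's formula gives $\mathbb E\log|1-\zeta e^{\mathrm i\varphi}|=\log|1-\varrho\zeta|$. The map $\zeta\mapsto(1-\zeta)/(1-\varrho\zeta)$ sends the closed unit disc onto the disc with diameter $[0,1+\delta]$. Each factor therefore loses at most $\log(1+\delta)\le\delta$.

For the second claim, $2|\sin\varphi|=|1-e^{\mathrm i\varphi}||1+e^{\mathrm i\varphi}|$ gives $\mathbb E\log|\sin\varphi|=\log\frac{1-\varrho^2}2=\log\frac{2\delta}{(1+\delta)^2}$. ∎

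*Step I: a reference system.* Fix any system, with trajectory $x_k^*$, noises $\xi_k^*$ and radii $r_k^*=r_k(x_k^*)$. By Theorem 1, the loss of WF-DRPP under this system is at most $\sum_k\mathbb EH_k(r_k^*)$. This sum is bounded uniformly over systems, because

$$\log(1+\|x_{k+1}^*\|)\le C+D\log(1+\|x_k^*\|)+\log(1+\|\xi_k^*\|).$$

Write the model error as $r_k^*e_k^*$ with $\|e_k^*\|\le1$, and put

$$\ell_k(x)=\langle P_k(x_k^*),P_k(x)\rangle/r_k^*.$$

If $r_k^*=0$, set $e_k^*=0$ and $\ell_k=0$. Then $|\ell_k(x)|\le r_k(x)$ for all $x$, and $\ell_k(x_k^*)=r_k^*$. Let $\Pi_k$ be the orthogonal projection onto the line through $e_k^*$, or onto a fixed line if $e_k^*=0$.

*Step II: the perturbed process.* Put $n_k=T-k$. Draw the following independently of one another and of the reference system:

- $\varphi_k$ as in Lemma 2, with $\delta=1/(4n_kD^{n_k-1})$;
- $U_k$ uniform on $\mathbb B$;
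- $N_k\sim\mathcal N(0,S_k)$.

Run (3) from $x_0$ with

$$M_k=\sin\varphi_k\,(I-\Pi_k)+\sin^2\varphi_k\,\Pi_k,\qquad e_k=\cos^2\varphi_k\,e_k^*+M_kU_k,$$

$$b_k=\ell_k(x_k)\,e_k,\qquad\xi_k=\cos\varphi_k\,\xi_k^*+\sin\varphi_k\,N_k .$$

By convexity, $\|\Pi_ke_k\|^2\le\cos^2\varphi_k+\sin^2\varphi_k\|\Pi_kU_k\|^2$. Adding $\|(I-\Pi_k)e_k\|^2=\sin^2\varphi_k\|(I-\Pi_k)U_k\|^2$ gives $\|e_k\|\le1$. Hence $\|b_k\|\le r_k(x_k)$.

Condition on $\mathcal H_k=\sigma(x^*_{0:k},\varphi_{0:k},U_{0:k},N_{0:k-1})$. The mean of $\xi_k$ is $\cos\varphi_k$ times an admissible mean. Its second moment is a convex combination of an admissible second moment and $S_k$. So condition i) of Lemma 1 holds.

*Step III: conditional entropy.* Condition on $\mathcal G_k=\sigma(x^*_{0:T},\varphi_{0:k},U_{0:k-1},N_{0:k-1})$. Drop the index $k$, write $\ell=\ell_k(x_k)$, and use an eigenbasis of $S$. Up to translation, the next state is

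$$\ell MU+\sin\varphi\,N.$$

Its density $q$ is at most a constant times $|\sin\varphi|^{-d}$, so condition ii) of Lemma 1 holds.

Let $J=\{i:s_i<r^*/\sqrt d\}$. The chain rule and (F1) give

$$h(q)\ge h\big(\ell(MU)_J\big)+h\big(\sin\varphi\,N_{J^c}\big).$$

By rotation invariance, $h((MU)_J)=h(U_J)+\frac12\log\det(M^2)_{JJ}$. Since $M^2=\sin^2\varphi\,(I-\cos^2\varphi\,\Pi)$ and $\Pi$ has rank one,

$$\det(M^2)_{JJ}\ge|\sin\varphi|^{2|J|+2}.$$

The coordinates of $U$ are exchangeable, so their successive conditional entropies are nonincreasing. Therefore

$$h(U_J)\ge\frac{|J|}dh(U)\ge\frac{|J|}2\log\frac{2\pi e}d-c_d.$$

Next, let $(\alpha,\beta)$ solve (6) at radius $r^*>0$. Since $\alpha_i\le s_i$,

$$\sqrt{\lambda_i}\le s_i+\beta_i\le\max\{s_i,r^*/\sqrt d\}\,(1+\beta_i\sqrt d/r^*).$$

As $\sum_i\beta_i\le\sqrt d\,r^*$, Jensen's inequality gives

$$H(r^*)\le\frac12\sum_i\log\big(2\pi e\max\{s_i^2,r^{*2}/d\}\big)+d\log2.$$

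This also holds for $r^*=0$. Combining these estimates,

$$h(q_k)\ge H_k(r_k^*)-c_d-d\log2+(d+1)\log|\sin\varphi_k|+|J|\log\frac{|\ell_k(x_k)|}{r_k^*},\tag{13}$$

where the last term is zero if $J$ is empty.

*Step IV: averaging over the angles.* Fix the reference trajectory and all $U_j,N_j$. This also fixes $J$. By induction, $\ell_k(x_k)$ is a trigonometric polynomial in $\varphi_0,\dots,\varphi_{k-1}$, with degree at most $2D^{k-j}\le2D^{n_j-1}$ in $\varphi_j$. When all angles vanish the two trajectories coincide, so its value there is $r_k^*$. For $r_k^*>0$, applying Lemma 2 to one angle at a time gives

$$\mathbb E_\varphi\log\frac{|\ell_k(x_k)|}{r_k^*}\ge-\sum_{j<k}\frac1{n_j}.$$

Lemma 2 also gives

$$(d+1)\,\mathbb E\log|\sin\varphi_k|\ge-(d+1)\log(2n_kD^{n_k-1})-\frac d{n_k}.$$

Now sum (13) over $k$, using $|J|\le d$ and $\sum_k\sum_{j\le k}1/n_j=T$. Lemma 1 yields

$$-V^*\ge\sum_k\mathbb EH_k(r_k^*)-(d+1)\Big[\log T!+\binom T2\log D\Big]-T\big[c_d+(2d+1)\log2+d\big].$$

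The last bracket is at most $4d$. Taking the supremum over reference systems completes the proof. ∎

## Appendix E: Proof of Theorem 5

*Part i).* Here $\alpha=\kappa s$ and $\beta=r$. Put $e_1=\sqrt{2\lambda/\pi}$. If $\alpha+\beta\le e_1$, Step II of Appendix B applies with a single sign of mean $(\alpha+\beta)/e_1$. The Gaussian is then optimal.

Otherwise fix $e'\in(e_1,\alpha+\beta)$ and let $p_\epsilon(y)\propto\exp(-y^2/(2\lambda)+\epsilon|y|)$. Against an admissible pair with noise mean $a$, its loss is at most

$$H(r)-\frac{\lambda-s^2-2ab-b^2}{2\lambda}-\epsilon|a+b|+\epsilon e_1+O(\epsilon^2),$$

with a remainder that does not depend on the pair. The fraction is nonnegative and vanishes only at $(a,b)=\pm(\alpha,\beta)$. It is therefore bounded away from zero on the compact set of feasible $(a,b)$ with $|a+b|\le e'$. Elsewhere the loss is at most $H(r)-\epsilon(e'-e_1)+O(\epsilon^2)$. For small $\epsilon>0$, the worst-case loss of $p_\epsilon$ is below $H(r)$, so $p_\epsilon$ beats every Gaussian by Theorem 1.

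*Part ii).* Theorem 1 gives $V^{\rm WF}=-\sum_kH_k(r)$. Bound (6) from below by taking $b_i=r/\sqrt d$. Bound it from above by the AM–GM inequality and $\sum_i\lambda_i\le(r+\sqrt{\operatorname{tr}S})^2$. Together these give

$$H(r)=\log\operatorname{vol}(r\mathbb B)+c_d+o(1).$$

A uniform $b\in r\mathbb B$ plus independent $\mathcal N(0,S)$ noise has entropy at least $\log\operatorname{vol}(r\mathbb B)$. So (5) gives $\limsup\Delta\le Tc_d$.

Conversely, $\operatorname{dist}(b+\xi,r\mathbb B)\le\|\xi\|$. The density proportional to $\exp(-\epsilon\operatorname{dist}(y,r\mathbb B)^2)$ therefore has loss at most $\log\operatorname{vol}(r\mathbb B)+\epsilon\operatorname{tr}S+o(1)$. Letting $r\to\infty$ and then $\epsilon\downarrow0$ gives $\liminf\Delta\ge Tc_d$.

*Part iii).* Put $z_n=\int_{\mathbb B}|u^{(1)}|^{dn}\,du$.

*Step I: the loss of WF-DRPP.* For $S=I$, the AM–GM inequality gives $\lambda_i=1+(2\kappa r+r^2)/d$. Let the system use $b_k=(r_k(x_k),0,\dots,0)$ and independent uniform signs as noise coordinates. All radii then lie in $[R-T,R+T]$. As $R\to\infty$,

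$$-V^{\rm WF}\ge T(d\log R+\log z_0+c_d)+o(1).$$

*Step II: a competing predictor.* Fix $\epsilon>0$ and set $\sigma_0=1$. Given $\sigma_n>0$, define

$$p_{n,r}(y)=\frac{(|y^{(1)}|+\sigma_n)^{dn}\exp(-\epsilon\operatorname{dist}(y,r\mathbb B)^2)}{Z_n(r)}.$$

The normalizer $Z_n$ is nondecreasing in $r$, and $Z_n(r)/r^{d(n+1)}\to z_n$ by dominated convergence. We can therefore choose $\sigma_{n+1}>0$ with

$$Z_n(r)\le e^\epsilon z_n(r+\sigma_{n+1})^{d(n+1)}\quad\text{for all }r\ge0.$$

At step $k$, predict $p_{n,r}$ with $n=T-1-k$ and $r=|x_k^{(1)}|$. Under any system, the realized loss at that step is at most

$$\log z_n+\epsilon+\epsilon\|\xi_k\|^2+d(n+1)\log(|x_k^{(1)}|+\sigma_{n+1})-dn\log(|x_{k+1}^{(1)}|+\sigma_n).$$

The last two terms telescope, so

$$-V^*\le\sum_{n=0}^{T-1}\log z_n+dT\log(R+\sigma_T)+\epsilon T(d+1).$$

Combining this with Step I and letting $\epsilon\downarrow0$,

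$$\liminf_{R\to\infty}\Delta\ge\sum_{n=0}^{T-1}\log\frac{e^{c_d}z_0}{z_n}.$$

*Step III: evaluation.* For $U$ uniform on $\mathbb B$, the variable $(U^{(1)})^2$ has the $\mathrm{Beta}(\frac12,\frac{d+1}2)$ law. Log-convexity gives $\Gamma(x+t)\ge x^t\Gamma(x)$ for $t\ge1$. Hence, for $n\ge1$,

$$\frac{e^{c_d}z_0}{z_n}=\sqrt\pi\Big(\frac{2e}d\Big)^{d/2}\frac{\Gamma(\frac{dn+1}2+\frac{d+1}2)}{\Gamma(\frac{dn+1}2)}\ge\sqrt{\frac{\pi d}2}\,e^{d/2}\,n^{(d+1)/2}\ge(2n)^{(d+1)/2}.$$

The term $n=0$ of the sum equals $c_d$, and $2n\ge n+1$ for the others. The sum is thus at least $c_d+\frac{d+1}2\log T!$. Since $c_d>0$, the claim holds for all large $R$. ∎
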